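\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Short proofs of error bounds for approximating\\
sparse matrices from matrix-vector products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matrix with few large entries per row, such as a smooth function of a suitable sparse matrix, can be approximated from a small number of matrix-vector products. Park and Nakatsukasa proved an error bound for this task that rests on the recovery theorem for normalized iterative hard thresholding. We prove the bound directly from the restricted isometry property, without any recovery theorem. The idea is to measure the error in the $k$-support norm, where one entrywise inequality gives a contraction that is valid for every row, sparse or not. The constants improve as well. We also prove their bound for the banded case in a few lines by treating one diagonal at a time.
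\end{abstract}

\section{Introduction}
Functions $f(A)$ of large sparse matrices are usually too expensive to form, although they can be applied to vectors. They are often close to sparse, since for analytic $f$ the matrix $B=f(A)\in\R^{n\times n}$ typically obeys a decay bound \cite{BR}
\begin{equation}\label{eq:decay}
 |B_{ij}|\le C\lambda^{d(i,j)},\qquad C>0,\quad 0<\lambda<1,\quad d(i,j)\in[0,\infty],
\end{equation}
with $d(i,j)$ the distance in the graph of $A$. Park and Nakatsukasa \cite{PN} gave two algorithms that exploit this. The first, SpaMRAM, needs no knowledge of where the large entries are. It computes $BY$ for a sensing operator $Y\in\R^{n\times s}$ and recovers each row by normalized iterative hard thresholding (NIHT). Given a positive integer $d$, it keeps
\begin{equation}\label{eq:kd}
 k_d=\max_i|\{j:d(i,j)\le d\}|
\end{equation}
entries per row. The main result \cite[Thm.~1]{PN} is that its output $\widehat B$ satisfies\footnote{The exponent $d+1$ presumes that $d(i,j)>d$ implies $d(i,j)\ge d+1$, as holds for graph distances. For arbitrary real $d(i,j)$ the exponent has to be adjusted. Theorem~\ref{thm:sparse} covers both cases, and Remark~\ref{rem:sparse} shows that the adjustment is necessary.}
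\begin{equation}\label{eq:PN}
 \norm{\widehat B-B}_2\le 9C\Big(n+\frac{n^{3/2}}{\sqrt{k_d}}\Big)\lambda^{d+1}.
\end{equation}
In Section~\ref{sec:sparse} we give a short proof of \eqref{eq:PN} that includes the convergence of the iteration. The second algorithm, BaMRAM, handles the case $d(i,j)=|i-j|$, and we treat it in Section~\ref{sec:band}.

\subsection{Existing proofs}
Park and Nakatsukasa deduce \eqref{eq:PN} by a brief computation from the recovery theorem for NIHT of Blumensath and Davies \cite{NIHT}, so most of the proof lies in that theorem. Its proof, like the one for a fixed stepsize \cite{IHT}, works in the $2$-norm and has three stages.
\begin{enumerate}
\item Prove a contraction for an exactly sparse vector.
\item Extend it to noisy measurements, by estimating the effect of the noise on a gradient step.
\item Regard the measurements of the small entries of a general vector as noise. Bound this noise by an inequality of Needell and Tropp \cite{NT}, which is proved by sorting those entries, and add the small entries back to the error.
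\end{enumerate}
The simplest treatment of the first two stages that we know is Foucart's \cite{F12}. It expands a square, uses a restricted isometry constant of order $3k$, and has a variant of order $2k$. The third stage is still needed. Recently, Chen and Maleki \cite{CM} analyzed hard thresholding for general vectors and nonlinear measurements. They also contract in the $2$-norm, and the small entries contribute an extra term that is estimated separately.

For the banded case, \cite[Thm.~4]{PN} estimates the row sums and the column sums of the error and interpolates between the two. Frommer, Schimmel and Schweitzer \cite[Cor.~3.8, Thm.~3.9]{FSS} had earlier bounded the error of such probing methods in the $1$-norm and the Frobenius norm.

\subsection{Contributions}
Our main contribution is to replace the three stages by a single inequality, Proposition~\ref{prop:step}. In the $k$-support norm, the restricted isometry property controls all vectors and not only sparse ones. The sparse special case, the noise model and the reduction to them are then unnecessary, and the small entries are bounded by counting blocks. This gives \eqref{eq:PN} with $2$ in place of $9$, after an explicit number of iterations that does not depend on $n$. We also cover the stopping rule used in \cite{PN}, and only there do we sort the small entries. Our second contribution is a proof of the banded bound that needs neither row and column sums nor interpolation.

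The tools we use are known. The $k$-support norm was named and studied by Argyriou, Foygel and Srebro \cite{AFS}, and its unit ball already appears in the proof of the Needell--Tropp inequality. Comparing wrongly discarded indices with wrongly kept ones is standard \cite{F11,NT}. What we have not seen elsewhere is the use of this norm for the error of the iterates themselves, which is what closes the recursion.

\subsection{Notation}
A vector is $k$-sparse if at most $k$ of its entries are nonzero. For an index set $J$, the vector $v_J$ agrees with $v$ on $J$ and is zero elsewhere. Absolute values of vectors and inequalities between vectors are entrywise. The map $H_k$ keeps $k$ entries of largest magnitude and sets the rest to zero, with ties broken arbitrarily. For matrices, $\norm{\cdot}_2$ and $\norm{\cdot}_F$ are the spectral and Frobenius norms.

\section{Error bound for functions of general sparse matrices}\label{sec:sparse}
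Let $1\le k\le n$ and let $b\in\R^n$ be a row of $B$, written as a column. The corresponding row of $BY$ provides $y=Y^Tb$, and NIHT computes
\begin{equation}\label{eq:iter}
 x^{(0)}=0,\qquad x^{(N+1)}=H_k\big(x^{(N)}+\mu Y(y-Y^Tx^{(N)})\big),
\end{equation}
where the stepsize $\mu$ may depend on the row and on $N$. The last iterate becomes the row of $\widehat B$. We assume the restricted isometry property in the following form: for some $\gamma\le1/6$, every stepsize used satisfies
\begin{equation}\label{eq:rip}
 \big|\,\mu\norm{Y^Tz}_2^2-\norm{z}_2^2\,\big|\le\gamma\norm{z}_2^2
 \qquad\text{for all $2k$-sparse }z.
\end{equation}

This is implied by the hypothesis of \cite{NIHT}, on which \cite{PN} relies. To see why, let $0<\alpha\le\norm{Y^Tz}_2^2/\norm{z}_2^2\le\beta$ for all nonzero $2k$-sparse $z$. NIHT has parameters $0<c<1$ and $\kappa>1/(1-c)$; see \cite{NIHT} or \cite[Alg.~2.3]{CT}. It first tries $\mu=\norm{g}_2^2/\norm{Y^Tg}_2^2$, where $g$ is a $k$-sparse restriction of the gradient.\footnote{The rule is undefined when $g=0$. Any nonzero $k$-sparse vector may then be used in place of $g$.} It may then divide $\mu$ by $\kappa(1-c)$ repeatedly, but only while $\mu\ge(1-c)\norm{z}_2^2/\norm{Y^Tz}_2^2$, where $z$ is the proposed $2k$-sparse change in the iterate. Hence $1/(\kappa\beta)\le\mu\le1/\alpha$, and \eqref{eq:rip} holds with $\gamma=\max\{\beta/\alpha-1,\,1-\alpha/(\kappa\beta)\}$. If no division occurs, $\kappa$ can be replaced by $1$. The assumption in \cite{NIHT} is that this $\gamma$ is less than $1/8$.

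Let $S$ consist of the indices of $k$ entries of $b$ of largest magnitude, and call $t=b-b_S$ the \emph{tail} of $b$. In \cite{PN}, the iteration is run until
\begin{equation}\label{eq:stop}
 \norm{b-x^{(N)}}_2\le9\epsilon_k,\qquad\text{where }\epsilon_k=\norm{t}_2+\norm{t}_1/\sqrt k.
\end{equation}

\subsection{Strategy for bounding the error in one row}
Condition \eqref{eq:rip} concerns sparse vectors, whereas the error $b-x^{(N)}$ is in general dense. We therefore measure a vector by the cost of assembling it from sparse pieces:
\[
 \norm{v}_*=\inf\Big\{\sum_r\norm{z^{r}}_2:\ v=\sum_r z^{r}\text{ is a finite sum of $k$-sparse vectors}\Big\}.
\]
This is the $k$-support norm. By definition it obeys the triangle inequality and is invariant under permutations of the entries. Also $\norm{v}_2\le\norm{v}_*$, with equality when $v$ is $k$-sparse. Finally, $|v|\le|v'|$ implies $\norm{v}_*\le\norm{v'}_*$: we have $v=Dv'$ for a diagonal $D$ with $\norm{D}_2\le1$, and we can apply $D$ to each piece of $v'$.

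\begin{proposition}\label{prop:step}
Let $b,x\in\R^n$ be arbitrary, let $t$ be the tail of $b$, and let $\mu$ satisfy \eqref{eq:rip}. Then $x^+=H_k\big(x+\mu YY^T(b-x)\big)$ satisfies
\[
 \norm{b-x^+}_*\le\norm{t}_*+3\gamma\norm{b-x}_*.
\]
\end{proposition}
\begin{proof}
Put $M=I-\mu YY^T$ and $w=M(b-x)$, so that $x^+=H_k(b-w)$. As $M$ is symmetric, \eqref{eq:rip} says that its principal submatrices of order at most $2k$ have $2$-norm at most $\gamma$. Every $k\times k$ submatrix lies inside one of these. Applying this to each $k$-sparse piece of $b-x$ gives
\begin{equation}\label{eq:w}
 \norm{w_J}_2\le\gamma\norm{b-x}_*\qquad\text{whenever }|J|=k.
\end{equation}

Let $K$ be the set of $k$ indices kept by $H_k$. Since $|S|=|K|$, we can pair the indices in $S\setminus K$ with those in $K\setminus S$. Let $P$ be the permutation matrix that swaps each pair and fixes all other indices. Then
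\begin{equation}\label{eq:swap}
 |b-x^+|\le P|t|+|w_K|+|w_S|+P|w_K|.
\end{equation}
Indeed, the $j$th entry on the left is $|w_j|$ if $j\in K$, and is $|t_j|$ if $j\notin S\cup K$. If $j\in S\setminus K$, its partner $\ell\in K\setminus S$ was kept while $j$ was discarded, so the entry is
\[
 |b_j|\le|b_j-w_j|+|w_j|\le|b_\ell-w_\ell|+|w_j|\le|t_\ell|+|w_\ell|+|w_j|.
\]
Now take $\norm{\cdot}_*$ in \eqref{eq:swap}. The last three vectors are $k$-sparse, so \eqref{eq:w} bounds the norm of each.
\end{proof}

\subsection{Analysis of SpaMRAM}
It remains to iterate Proposition~\ref{prop:step} and insert the decay bound. Let $d_+$ be any positive number such that $d(i,j)>d$ implies $d(i,j)\ge d_+$. For integer distances take $d_+=d+1$, so that part (b) below is \eqref{eq:PN}. The choice $d_+=d$ is always allowed.

\begin{theorem}[SpaMRAM]\label{thm:sparse}
Let $B\in\R^{n\times n}$ satisfy \eqref{eq:decay}, and let $\widehat B$ be computed row by row from \eqref{eq:iter} with $k=k_d\ge1$.
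\begin{enumerate}
\item[(a)] If \eqref{eq:rip} holds and each row receives at least $d_+\log_2(1/\lambda)$ iterations, then
\[
 \norm{\widehat B-B}_2\le\norm{\widehat B-B}_F\le C\Big(n+\frac{2n^{3/2}}{\sqrt{k}}\Big)\lambda^{d_+}.
\]
\item[(b)] If each row is iterated until \eqref{eq:stop} holds, then
\[
 \norm{\widehat B-B}_2\le\norm{\widehat B-B}_F\le 9C\Big(n+\frac{n^{3/2}}{\sqrt{k}}\Big)\lambda^{d_+}.
\]
Under \eqref{eq:rip}, condition \eqref{eq:stop} holds, even with $3$ in place of $9$, whenever $2^{-N}\norm{b_S}_2\le\epsilon_k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix a row $b$ and put $\tau=C\lambda^{d_+}$. By \eqref{eq:decay} and \eqref{eq:kd}, at most $k$ entries of $b$ exceed $\tau$ in magnitude, so no entry of $t$ does.

(a) Let $e_N=\norm{b-x^{(N)}}_*$. We have $e_0\le\norm{b_S}_2+\norm{t}_*$, and Proposition~\ref{prop:step} gives $e_{N+1}\le\norm{t}_*+e_N/2$. By induction,
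\begin{equation}\label{eq:row}
 \norm{b-x^{(N)}}_2\le e_N\le2^{-N}\norm{b_S}_2+2\norm{t}_*\qquad\text{for all }N\ge0.
\end{equation}
Split the $n-k$ indices outside $S$ into $\lceil(n-k)/k\rceil\le n/k$ blocks of size at most $k$, in any way. On each block $t$ has $2$-norm at most $\sqrt k\,\tau$, so $\norm{t}_*\le n\tau/\sqrt k$. Since $\norm{b_S}_2\le C\sqrt n$ and $2^{-N}\le\lambda^{d_+}$ at the last iterate, the error in the row is at most $(\sqrt n+2n/\sqrt k)\tau$. The Frobenius norm is at most $\sqrt n$ times the largest row error, which proves (a).

(b) We have $\epsilon_k\le(\sqrt n+n/\sqrt k)\tau$. As in \cite{PN}, multiplying by $9\sqrt n$ gives the bound. For the last assertion, by \eqref{eq:row} it suffices to show $\norm{t}_*\le\epsilon_k$, which is the usual sorting argument \cite{CRT,NT}. Split $t=t^1+t^2+\cdots$ into blocks of $k$ entries in order of decreasing magnitude, the last possibly shorter. Each entry of $t^{r+1}$ has magnitude at most $\norm{t^r}_1/k$, so
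\[
 \norm{t}_*\le\norm{t^1}_2+\sum_{r\ge1}\norm{t^{r+1}}_2
 \le\norm{t}_2+\sum_{r\ge1}\frac{\norm{t^r}_1}{\sqrt k}=\epsilon_k.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:sparse}\leavevmode
\begin{enumerate}
\item The rule \eqref{eq:stop} involves the unknown row, while the iteration count in (a) depends only on $d_+$ and $\lambda$. If $b$ is itself $k$-sparse, then $\epsilon_k=0$ and \eqref{eq:stop} demands exact recovery. In that case \eqref{eq:row} bounds the error by $2^{-N}\norm{b}_2$.
\item The statement in \cite{PN} allows real $d(i,j)$ together with the exponent $d+1$, and in that generality it fails. Take $n\ge2$, $d=1$ and $C=2$. Set $d(i,i)=0$, $d(i,j)=3/2$ for $i\ne j$, and $B_{ij}=\lambda^{d(i,j)}$. Then $k_d=1$, and every matrix with at most one nonzero per row differs from $B$ by at least $\lambda^{3/2}$ in some entry, hence in the $2$-norm. For small $\lambda$ this exceeds the right-hand side $18(n+n^{3/2})\lambda^2$ of \eqref{eq:PN}.
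\end{enumerate}
\end{remark}

\section{Error bound for functions of banded matrices}\label{sec:band}
Now let $d(i,j)=|i-j|$ and $s=2s_0+1$. BaMRAM multiplies $B$ by the indicator vectors of the $s$ residue classes modulo $s$, a choice that goes back to Curtis, Powell and Reid \cite{CPR}. From these products it reads off $\widehat B=\mathcal R(B)$, where
\[
 [\mathcal R(B)]_{ij}=
 \begin{cases}
 \displaystyle\sum_{r\equiv j\ (\mathrm{mod}\ s)}B_{ir}&\text{if }|i-j|\le s_0,\\[2mm]
 0&\text{otherwise.}
 \end{cases}
\]
We again split the unknown into pieces on which the algorithm is easy to understand. This time the pieces are the diagonals.

\begin{theorem}[BaMRAM]\label{thm:band}
If $|B_{ij}|\le C\lambda^{|i-j|}$ with $C>0$ and $0<\lambda<1$, then
\[
 \norm{\widehat B-B}_2\le\frac{4C\lambda}{1-\lambda}\lambda^{s_0}.
\]
\end{theorem}
\begin{proof}
Write $B=\sum_mD_m$, where $D_m$ holds the entries in positions $(i,i+m)$. The linear map $\mathcal R$ fixes $D_m$ if $|m|\le s_0$. Otherwise it slides the entries of $D_m$ along their rows onto the unique diagonal $m'\equiv m\pmod s$ with $|m'|\le s_0$, dropping any that leave the matrix. The $2$-norm of a matrix supported on one diagonal is the largest magnitude of its entries. So both $D_m$ and $\mathcal R(D_m)$ have norm at most $C\lambda^{|m|}$, and
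\[
 \norm{\widehat B-B}_2\le\sum_{|m|>s_0}\norm{\mathcal R(D_m)-D_m}_2
 \le2C\sum_{|m|>s_0}\lambda^{|m|}=\frac{4C\lambda^{s_0+1}}{1-\lambda}.\qedhere
\]
\end{proof}

\begin{remark}
The quantity $\sum_m\norm{D_m}_2$ is the classical Wiener-type norm for matrices with off-diagonal decay \cite{Bask}. The proof shows that $\mathcal R$ is a projection of norm one for it, and the rest is Lebesgue's lemma. An argument of Lebesgue type also underlies \cite[Thm.~3.9]{FSS}.
\end{remark}

\section{Discussion and extensions}
Both proofs bound the error by twice the size of the part of $B$ that the output format cannot hold, plus an iteration error for SpaMRAM. In each case size means the sum of the $2$-norms of simple pieces, namely sparse vectors or diagonals. Exponential decay is used only to evaluate this sum, so other decay laws can be inserted in the same place.

When $B=f(A)$, the products are usually inexact. Suppose that SpaMRAM receives $BY+\Delta$, and let $\eta$ be a row of $\Delta$. The proof of Proposition~\ref{prop:step} then applies with $w=M(b-x)-\mu Y\eta$. With $\alpha$ and $\beta$ as in Section~\ref{sec:sparse}, the right-hand side of \eqref{eq:w} grows by at most $\sqrt\beta\,\norm{\eta}_2/\alpha$. Hence the bound in Theorem~\ref{thm:sparse}(a) grows by at most $6\sqrt\beta\,\norm{\Delta}_F/\alpha$.

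We chose $\gamma\le1/6$ to obtain the rate $2^{-N}$, but Proposition~\ref{prop:step} gives a contraction for every $\gamma<1/3$. We have not tried to optimize this threshold. For unit stepsize, Xie \cite{Xie} obtains the slightly larger value of about $0.357$.

\end{document}
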